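# Critical History Lengths for Event Tables in Grid Worlds

Claude

*Autonomous unpublished manuscript*

## Abstract

Event Tables (Kompella et al., 2022) accelerate experience replay by over-sampling the $\tau$ steps that precede an event. Their theory is tabular, and its speedup grows with the amount of over-sampling. This paper determines how much over-sampling remains stable for all linear features in a basic model. The model is action-value evaluation of a uniformly random policy on a large deterministic periodic grid, with one non-terminal event cell, unlimited data, and exact target updates. As the horizon $H=1/(1-\gamma)$ grows, the plane has a phase transition at $\tau=H^{\beta^*}$, where $\beta^*=1/(1-e^{-\pi/2})\approx1.262$. For smaller exponents, the largest stable ratio between sampling probabilities tends to a constant that we compute exactly. For larger exponents it is $\exp(\Theta(\tau/H))$. On a line the critical exponent is $1$, and in three or more dimensions the ratio is bounded for all history lengths.

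## 1 Introduction

Experience replay lets a reinforcement learning (RL) agent decide how often to train on each piece of its data. Stratified Sampling from Event Tables (SSET; Kompella et al., 2022) draws a fixed share of every mini-batch from the histories that led to designated events. The analysis of SSET concerns tabular learning, where it converts an over-sampling factor $(1-\eta)^{-m}$ into a reduction of a sample complexity bound by $(1-\eta)^{2m}$. The factor grows without limit as events become rarer. In applications, however, the values are approximated, and it is natural to ask how far such a guarantee could be extended.

Consider an agent wandering in an open grid world, with an event at one cell. A step toward that cell is more likely to enter the table than a step away from it. The bootstrap target still averages over all actions, so the outward actions are used in targets more often than they are trained. When actions share parameters, this imbalance can make learning diverge. It does so although the dynamics are deterministic and every Bellman target is unbiased. Longer histories spread the imbalance over a larger area, where discounting may absorb it.

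We find how long the histories must be. Our setting is evaluation of the random behavior policy, with exact target updates, on a periodic grid that is large compared with the history and the horizon. Uniform replay converges here for every linear architecture, so any divergence is caused by the tables. We measure over-sampling by the *gain*, the ratio of the largest to the smallest sampling probability.

This paper makes four contributions, all for one non-terminal event cell and large $H$. (1) In the plane, we prove that histories of length $H^{\beta^*-o(1)}$ are necessary for unbounded stable gain. Below this exponent we find the exact limiting gain, which is $e^{\pi/2}\approx4.81$ when $\tau$ is comparable to $H$. (2) Above this exponent, we show that the largest stable gain is $\exp(\Theta(\tau/H))$. (3) We show that the critical exponent is $1$ on a line, and that no history length suffices in three or more dimensions. (4) We extend the lower bounds in dimensions two and higher to any number of tables attached to the event. In the plane, a single feature defeats all such designs at once.

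## 2 Terminology

The state space is the torus $(\mathbb Z/L\mathbb Z)^d$. Each of the $2d$ actions moves deterministically to a neighboring cell, so we write a state-action pair as $(s,s')$. The behavior policy picks actions uniformly. The discount is $\gamma$ and the horizon is $H=1/(1-\gamma)$. The event occurs when $s'=0$, and it does not end the trajectory.

An *event table* with history length $\tau$ stores, once each, the transitions that are among the last $\tau$ at some occurrence of the event. Let $T\ge0$ be the first time a simple random walk is at $0$. The transition $(s,s')$ is stored with probability $h_\tau(s')$, where

$$h_\tau(s)=\Pr\nolimits_s(T<\tau).$$

A *design* attaches tables with lengths $\tau_1,\dots,\tau_n$ to the event. It samples table $i$ with probability $\eta_i$, and it samples the default table, which stores everything, with probability $\eta_0>0$. We assume unlimited stationary data and $L\ge10(\max_i\tau_i+H)$. No bias correction is applied, as SSET prescribes for deterministic dynamics.

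Let $Z_i=L^{-d}\sum_sh_{\tau_i}(s)$. The design samples $(s,s')$ with probability proportional to $g(s')$, where

$$g=\frac1G+\Big(1-\frac1G\Big)\sum_i\nu_ih_{\tau_i},\qquad G=1+\sum_i\frac{\eta_i}{\eta_0Z_i},\tag{1}$$

and $\nu$ is the probability vector proportional to $(\eta_i/Z_i)_i$. The number $G$ is the gain. No transition is sampled more than $G$ times as often as under uniform replay.

For a function $\phi$ of state-action pairs, let $\bar\phi(s)$ be its average over the actions at $s$, and put $(M\phi)(s,s')=\bar\phi(s')$. Define

$$\langle\phi,\psi\rangle=\frac1{2d}\sum_{(s,s')}g(s')\phi(s,s')\psi(s,s').$$

Given a reward $r$ and a function class $\mathcal Q$, learning with a target function and an exactly solved inner loop is the iteration

$$Q_{k+1}=\Pi_{\mathcal Q}(r+\gamma MQ_k),\tag{2}$$

where $\Pi_{\mathcal Q}$ is the projection in this inner product. The associated quadratic form is

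$$F_g(\phi)=\langle\phi,\phi-\gamma M\phi\rangle.\tag{3}$$

A design is *stable* if $F_g$ is positive definite, and *unstable* if $F_g$ takes a negative value. Lemma 1 in the Appendix justifies these names. Under a stable design, (2) converges for every closed convex class, including every linear architecture. Under an unstable design it diverges for some single positive feature, even with a reward whose true value function that feature represents exactly.

For one table there is a *critical gain* $G_c$: smaller gains are stable and larger gains are unstable.

## 3 Related Work

Kompella et al. (2022) introduced SSET and analyzed it using bounds for tabular target Q-learning (Li et al., 2022). They study history lengths empirically with neural networks, but give no convergence analysis under function approximation. We use their sampling rule and none of their theorems.

Linear temporal-difference learning converges under on-policy sampling (Tsitsiklis and Van Roy, 1997) and can diverge otherwise (Baird, 1995). Positive definiteness of (3) is the standard criterion (Sutton et al., 2016). Kolter (2011) gives a matrix inequality that certifies a sampling distribution for given features.

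The closest guarantees that hold for all features compare, pair by pair, how often a value is bootstrapped from with how often it is sampled. They include the contraction argument of Hallak et al. (2016) and the diagonal dominance condition that Overmars et al. (2025) apply to random walks on graphs. In our model both require $g(s)/g(s')\le1+O(1/H)$ on every edge. In the plane, with $\tau$ polynomial in $H$, they therefore certify only gains of $1+O(\ln H/H)$. By contrast, we locate the true threshold, which ranges from a constant larger than one to $\exp(\Theta(\tau/H))$.

Instability from skewed replay has been studied for prioritization (van Hasselt et al., 2018), missing on-policy actions (Voelcker et al., 2024), and compressed buffers (Panahi et al., 2026). Miró López-Feliu and van Hoof (2026) correct the distortion of random outcomes within a state-action pair. That distortion is absent from our deterministic model.

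Our proofs reduce stability to a discrete Hardy inequality; see Keller et al. (2018) for the general theory of such inequalities. We also use the classical decomposition of an electrical flow into random paths (Lyons and Peres, 2016).

## 4 Limits on Stable Over-Sampling

We now state the main results, which are proved in Section A.1. Let $\beta^*=1/(1-e^{-\pi/2})$. For $0<\beta<1$, define $G_\infty(\beta)$ as the unique solution in $(1,e^{\pi/2})$ of

$$(G-1)\tan(\ln G)=\frac{\beta}{1-\beta}.$$

For $1\le\beta<\beta^*$, define $G_\infty(\beta)=\beta^*/(\beta^*-\beta)$.

**Theorem 1.** *Consider the model of Section 2 with one table. Fix $\beta>0$ and let $H\to\infty$ with $\tau=H^{\beta+o(1)}$.*

*(a) For $d=1$, $G_c\to1$ if $\beta<1$, and $\ln G_c=\Theta(\tau/H)$ if $\beta>1$.*

*(b) For $d=2$,*

$$G_c\to G_\infty(\beta)\ \text{ if }\beta<\beta^*,\qquad G_c\to\infty\ \text{ if }\beta=\beta^*,\qquad\ln G_c=\Theta(\tau/H)\ \text{ if }\beta>\beta^*.$$

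*(c) For $d\ge3$, $G_c$ is eventually bounded by a constant depending only on $d$.*

| $\beta$ | 0.5 | 1 | 1.1 | 1.2 | 1.25 |
|---|---|---|---|---|---|
| $G_\infty(\beta)$ | 2.10 | 4.81 | 7.77 | 20.2 | 102 |

*Table 1: The limiting critical gain in the plane.*

In particular, a stable planar design with $\tau$ comparable to $H$ cannot have an over-sampling factor $(1-\eta)^{-m}$ above $e^{\pi/2}+o(1)$, however rare the event is. One might try to do better by combining short and long histories, so that the weights taper. The next theorem shows that tapering cannot lower the critical exponent.

**Theorem 2.** *Consider the model of Section 2 with any number of tables.*

*(a) Let $d=2$ and $0<\beta<\beta^*$. There is a constant $C_\beta$ with the following property. For all large $H$ and all $L\ge10(H^\beta+H)$, one positive feature $\phi$ satisfies $F_g(\phi)<0$ for every design with histories at most $H^\beta$ and gain at least $C_\beta$.*

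*(b) Let $d\ge3$. There is a constant $C_d$ such that, for $H\ge C_d$, every design with gain at least $C_d$ is unstable.*

*Proof sketch.* Minimizing $F_g$ over the action values at each state leaves a Dirichlet energy with an attractive potential of size about $|\nabla g|^2/g$ (Lemma 2). In the plane, use the coordinate $t\approx\ln|s|^2/\ln H$. Then $h_\tau$ approaches $(1-t/\beta)_+$, and discounting suppresses everything beyond $t=1$.

For $\beta\ge1$, the substitution $y=-\ln g$ turns the limiting form into $\int(f_y^2-f^2)\,dy$, with one free end and one fixed end. This form is positive exactly when the interval is shorter than $\pi/2$. Thus $g$ may fall by a factor of at most $e^{\pi/2}$ between the event and distance $\sqrt H$. At large gain it falls from $1$ to $1-1/\beta$, which gives $\beta^*$. In higher dimensions, transience forces $h_\tau$ to decay at a rate that no history length can offset. ∎

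In practice one fixes the sampling probability rather than the gain. The planar transition then takes the following form.

**Corollary 1.** *Let $d=2$, and sample one table with a fixed probability $\eta\in(0,1)$. Let $\tau=H^{\beta+o(1)}$ with $\beta>0$, and let $10(\tau+H)\le L\le H^{O(1)}$. For large $H$, the design is unstable if $\beta<\beta^*$ and stable if $\beta>\beta^*$.*

## 5 Recommendations on How to Pick History Lengths

Instability means that some feature diverges, and a given network may well avoid it. The planar limits are also governed by the slowly vanishing parameter $1/\ln H$, so Table 1 is not a numerical prediction for $\gamma=0.99$. With these cautions, the results suggest three guidelines.

- Monitor the gain as well as the sampling probabilities. By (1), a small table for a rare event can produce a very large gain.
- Choose the history length with the discount and the geometry in mind. Any power of $H$ above $1$ permits large gains on a line, but the plane needs a power of about $1.26$.
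- When long histories are not enough, consider storing the steps that follow the event instead, with geometrically fading probability. This form of emphatic weighting (Sutton et al., 2016) is stable in our model at every gain (Remark 1).

## 6 Conclusions and Future Work

This paper determined how much Event Tables can over-sample in open grid worlds while keeping the convergence guarantee of uniform replay. The required history length is $H^{1+o(1)}$ on a line and $H^{\beta^*+o(1)}$ in the plane, and no length suffices in higher dimensions. An extension of the tabular speedup to arbitrary linear features must respect these limits.

The analysis does not cover terminal events, nearby events with overlapping histories, or a behavior policy that improves during training. It would be especially interesting to know whether a suitable arrangement of waypoints can restore stability in three dimensions.

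## A Appendix

### A.1 Theoretical Analysis

We first connect $F_g$ to convergence and reduce it to a form on states (Lemmas 1–2). Next we control the weights far from the event (Lemmas 3–4). For the plane, we pass to a one-dimensional problem and solve it (Lemmas 5–7), then transfer the solution back to the grid in both directions (Propositions 2–3). The theorems are proved last.

**Assumptions and notation.** We take $H\ge4$ and put $\kappa=2(1-\gamma)/\gamma\ge2/H$. For a given state $s$, the symbol $\mathbb E$ averages over its neighbors $s'$. Write

$$\nabla u=u(s')-u(s),\qquad Pu=\mathbb Eu(s'),\qquad\Delta=P-I,\qquad\mathcal E(u)=\sum_s\mathbb E(\nabla u)^2=-2\sum u\,\Delta u.$$

Sums indexed by $e$ run over undirected edges, and unindexed sums run over states. We identify the torus with a box centered at $0$. By the assumption on $L$, each $h_\tau$ agrees with its version on $\mathbb Z^d$. Constants $c,C>0$ and all $o(\cdot)$ terms are uniform in $L$ and in the arbitrary function $v$ below.

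We use the following known facts about simple random walk $(S_n)$.

**Proposition 1** (Dvoretzky and Erdős, 1951; Lawler and Limic, 2010, Chapters 2 and 4).

*(a) The potential kernel $a\ge0$ on $\mathbb Z^2$ equals $0$ at the origin and $1$ at its neighbors. It satisfies $\Delta a=\mathbf 1_{\{0\}}$ and $a(s)=\frac2\pi\ln|s|+\mathrm{const}+O(|s|^{-2})$.*

*(b) On $\mathbb Z^2$, $\Pr_s(S_n=0)\le C/n$. The probability of no return to the starting point within $n$ steps is $(\pi+o(1))/\ln n$.*

*(c) For $d\ge3$, $h_\infty(s):=\Pr_s(T<\infty)=(c_d+o(1))|s|^{2-d}$ as $|s|\to\infty$, with $c_d>0$.*

**Lemma 1.**

*(a) Under a stable design, (2) converges geometrically to a unique fixed point for every reward and every nonempty closed convex class.*

*(b) Under an unstable design, $F_g(\phi)<0$ for some positive $\phi$. For any such $\phi$, iteration (2) on $\mathcal Q=\{w\phi:w\in\mathbb R\}$ diverges geometrically from $Q_0=0$. This holds for the reward $\mathbf 1\{s'=0\}$, and also for a reward whose true action-value function is $\phi$.*

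*(c) Uniform replay is stable. For one table, let $G_c$ be the supremum of the stable gains. Gains below $G_c$ are stable and gains above it are unstable.*

*Proof.* (a) By compactness, $\gamma\langle\phi,M\phi\rangle\le\rho\|\phi\|^2$ for all $\phi$ and some $\rho<1$. Let $\delta_k=Q_{k+1}-Q_k$. Projections onto closed convex sets are firmly nonexpansive, so $\|\delta_{k+1}\|^2\le\gamma\langle\delta_{k+1},M\delta_k\rangle$.

Put $y=(\sum_{k=j}^K\delta_k^2)^{1/2}$, entrywise. Since $M$ has nonnegative entries, summing and applying Cauchy–Schwarz gives

$$\|y\|^2-\|\delta_j\|^2\le\gamma\langle y,My\rangle\le\rho\|y\|^2.$$

Hence the tails $\sum_{k\ge j}\|\delta_k\|^2$ are finite and shrink by a factor $\rho$ at each step. The difference $\delta$ of two fixed points satisfies $\|\delta\|^2\le\rho\|\delta\|^2$, so it vanishes.

(b) We have $F_g(|\phi|)\le F_g(\phi)$, and adding a small constant preserves a strict inequality. The iteration is $w_{k+1}=\langle\phi,r\rangle/\|\phi\|^2+\rho w_k$, with $\rho=\gamma\langle\phi,M\phi\rangle/\|\phi\|^2>1$. The constant term is positive for $r=\mathbf 1\{s'=0\}$. For $r=\phi-\gamma M\phi$, the true value function is $\phi$ and $w_k=1-\rho^k$.

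(c) If $g\equiv1$, Jensen's inequality gives $\|M\phi\|\le\|\phi\|$. For each $\phi\ne0$, the quantity $G\,F_g(\phi)$ is therefore positive at $G=1$, and it is affine in $G$. Both claims follow. ∎

The next definition collects the quantities that remain after the actions are eliminated.

**Definition 1 (Reduced form).** Let $m=1/P(1/g)$ and $W(s)=\mathbb E[(\nabla g)^2/g(s')]$. For a function $v$ on states, set $z=\kappa v-\Delta v$ and

$$D(v)=\sum_sg(s)\,\mathbb E(\nabla v)^2,\qquad\Psi(v)=\sum m(v+z)^2-\sum gv^2.$$

**Lemma 2.** *We have $\min\{F_g(\phi):\bar\phi=v\}=\gamma^2\Psi(v)/4$, and the design is stable if $\Psi$ is positive definite. Moreover,*

$$\Psi(v)\ge D(v)+2\kappa\sum gv^2-\sum Wv^2.\tag{4}$$

*Proof.* If $\bar\phi=v$, completing the square gives

$$F_g(\phi)=\sum_s\mathbb E\Big[g(s')\big(\phi(s,s')-\tfrac\gamma2v(s')\big)^2\Big]-\frac{\gamma^2}4\sum gv^2.$$

At state $s$, the only constraint on the expression being squared is that its mean equals $v-\frac\gamma2Pv=\frac\gamma2(v+z)$. By Cauchy–Schwarz, the minimum of the expectation is $m$ times the square of this mean. This proves the formula. If $\bar\phi=0$, then $F_g(\phi)=\|\phi\|^2$, so the stability claim follows.

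For (4), expand

$$m(v+z)^2-gv^2=m\big(z-(g/m-1)v\big)^2+2gvz+(g-g^2/m)v^2.$$

The identity $-2v\Delta v=\mathbb E(\nabla v)^2-\Delta(v^2)$ and the symmetry of $\Delta$ give

$$2\sum gvz=2\kappa\sum gv^2+D(v)-\sum(\Delta g)v^2.$$

Finally, $\Delta g-g+g^2/m=Pg-2g+g^2P(1/g)=W$. Dropping the nonnegative square proves (4). ∎

A different test feature gives a necessary condition.

**Lemma 3.** *Under a stable design, every integer $1\le R\le L/5$ satisfies*

$$\sum_{e\subset[-R,R]^d}(\nabla\ln g)^2\le C\,(R^d/H+R^{d-2}),$$

*where $C$ depends only on $d$.*

*Proof.* Let $\chi(s)=\min\{1,(2-|s|_\infty/R)_+\}$ and $\phi(s,s')=\chi(s')/\sqrt{g(s')}$. Pairing the two orientations of each edge,

$$0\le F_g(\phi)=\sum\chi^2-\gamma\sum_s\mathbb E\big[\chi(s)\chi(s')\cosh(\tfrac12\nabla\ln g)\big].$$

Since $\cosh x\ge1+x^2/2$,

$$\frac\gamma8\sum_s\mathbb E\big[\chi(s)\chi(s')(\nabla\ln g)^2\big]\le(1-\gamma)\sum\chi^2+\frac\gamma2\mathcal E(\chi).$$

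The right side is $O(R^d/H+R^{d-2})$. ∎

We next show that discounting dominates $W$ far from the event. Directly from the definition of $W$,

$$\text{if }\ \frac{|\nabla g|}{\max\{g(s),g(s')\}}\le H^{-1/2}\ \text{ for all neighbors }s'\text{, then }\ W(s)\le\frac{2g(s)}H\le\kappa g(s).\tag{5}$$

**Lemma 4.** *Let $d\in\{1,2\}$, take one table with $\tau\ge4$, and write $h=h_\tau$ and $\ell=|s|_1$.*

*(a) For real $j>0$, $\Pr_s(T\le j)\le e^{-\ell^2/(2j)}$. If $\ell<\tau$, then $h(s)\ge\tau^{-2}e^{-4\ell^2/\tau}$.*

*(b) There is an absolute $c_0>0$ such that the following holds. Let $\tau=H^{\beta+o(1)}$, and suppose that either $G$ is fixed, or $\beta>1$ and $\ln G\le c_0\tau/H$. For large $H$, $W(s)\le\kappa g(s)$ whenever $\ell\ge\sqrt H\ln^2H$.*

*Proof.* In the plane, use the coordinates $s_1+s_2$ and $s_1-s_2$. In either dimension, the walk then consists of $d$ independent $\pm1$ walks, and the largest absolute starting coordinate is $\ell$.

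(a) The first bound is the maximal Hoeffding inequality. For the second, choose $j\in\{\tau-2,\tau-1\}$ with the parity of $\ell$. Then $j\ge\max\{\ell,\tau/2\}$. Apply to each coordinate $u$ the standard binomial bound $2^{-j}\binom j{(j+u)/2}\ge e^{-u^2/j}/(j+1)$.

(b) Suppose $2\le\ell<\tau$. On $\{T<\tau\}$, let $J$ be the last time before $\tau$ at which the walk is at $0$. Given $J=j$, the first $j$ steps form a bridge to $0$. A coordinate of this bridge that starts at $u$ first moves down with probability $(1+u/j)/2$. Each neighbor $s'$ is therefore the first step with conditional probability at least $(1-2\ell/j)_+/(2d)$.

On the other hand, $\Pr_s(S_1=s',\,T<\tau)\le h(s')/(2d)$. Thus $h(s')$ is at least the expectation of $(1-2\ell/J)_+\mathbf 1\{T<\tau\}$. Splitting at $J=\ell^2/(2\Lambda)$ and using (a) gives, for any $\Lambda>0$,

$$h(s)-h(s')\le\frac{4\Lambda}\ell h(s)+e^{-\Lambda}.$$

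The same inequality then holds for $g$. Take $\Lambda=\ln(\ell/g(s))$. By (a), $\ln(1/g(s))\le\min\{\ln G,\ 2\ln\tau+4\ell^2/\tau\}$. Hence, for an absolute $C$,

$$1-\frac{g(s')}{g(s)}\le C\left(\frac{\ln\tau}\ell+\min\Big\{\frac{\ln G}\ell,\sqrt{\frac{\ln G}\tau}\Big\}\right).$$

This also holds for $\ell\ge\tau$, where $g$ attains its minimum. If $C\sqrt{c_0}\le1/2$, the right side is at most $H^{-1/2}$ for large $H$ and $\ell\ge\sqrt H\ln^2H-1$. Apply this at both ends of each edge and use (5). ∎

From here through Proposition 3, we take $d=2$.

**Definition 2 (Logarithmic coordinate).** Put $\lambda=\pi/\ln H$ and $t(s)=\lambda a(s)$. By Proposition 1(a),

$$t(s)=\frac{\ln|s|^2}{\ln H}+O(\lambda)\quad(s\ne0),\qquad|\nabla t|\le\frac{C\lambda}{1+|s|},\qquad\Delta t=\lambda\mathbf 1_{\{0\}}.$$

Orient each edge with $\nabla t\ne0$ toward larger $t$. The numbers $|\nabla t|/(4\lambda)$ form a unit flow from $0$ to infinity in $\mathbb Z^2$. Follow this flow from $0$, choosing each outgoing edge in proportion to its flow, and let $\mathbf E$ denote expectation over the resulting path.

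The sublevel sets of $t$ are finite, so the edges of the path divide $[0,\infty)$ into intervals of length $O(\lambda)$. Write $e(t)$ for the edge covering $t$. For a function $u$ on states, let $\hat u(t)$ be its piecewise linear interpolation along the path.

**Lemma 5.** *For edge weights $c_e$ that are nonnegative or finitely supported,*

$$\sum_ec_e(\nabla t)^2=4\lambda\,\mathbf E\int_0^\infty c_{e(t)}\,dt.\tag{6}$$

*Consequently:*

*(a) For $c_e\ge0$, $\frac12\sum_ec_e(\nabla u)^2\ge2\lambda\,\mathbf E\int c_{e(t)}\hat u'(t)^2\,dt$.*

*(b) For Lipschitz $f$, $\mathcal E(f\circ t)\le2\lambda\int f'^2$.*

*(c) If $K$ is fixed and $u$ vanishes beyond distance $H^K$ from $s$, then $u(s)^2\le C\,\mathcal E(u)/\lambda$.*

*Proof.* By induction in increasing order of $t$, the probability that the path uses an edge equals the flow on that edge. This gives (6).

For (a), apply (6) to the weights $c_e(\nabla u/\nabla t)^2$, omitting edges with $\nabla t=0$. For (b), note that $\mathcal E(u)=\frac12\sum_e(\nabla u)^2$ and that (a) is an equality for $u=f\circ t$. Then apply Jensen's inequality on each interval. For (c), translate $s$ to $0$. Now $\hat u$ vanishes beyond a constant, so $u(0)^2\le C\int\hat u'^2$ on every path, and (a) applies. ∎

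**Lemma 6.** *Let $\tau=H^{\beta+o(1)}$ with $\beta>0$, and put $h^0=(1-t/\beta)_+$. Then $\mathcal E(h_\tau-h^0)=o(\lambda)$ and $\max|h_\tau-h^0|=o(1)$.*

*Proof.* Write $h=h_\tau$. The number $q=-\Delta h(0)$ is the probability of no return within $\tau$ steps, so $q=(1+o(1))\lambda/\beta$. For $s\ne0$ we have $\Delta h(s)=\Pr_s(T=\tau)\ge0$. These values sum to $q$, because $\sum\Delta h=0$. It follows that $\mathcal E(h)\le2q$. Lemma 5(b) gives $\mathcal E(h^0)\le2\lambda/\beta$.

Fix $\delta\in(0,1)$. The states with $h^0\le\delta$ contribute at most $\delta q$ to $\sum_{s\ne0}h^0\Delta h$. There are $O(H^{\beta(1-\delta)})$ other states, and each contributes at most $C/\tau$ by Proposition 1(b). Since $\delta$ is arbitrary, this sum is $o(\lambda)$. Therefore

$$\mathcal E(h-h^0)=\mathcal E(h)+\mathcal E(h^0)+4\sum h^0\Delta h\le2q+\frac{2\lambda}\beta-4q+o(\lambda)=o(\lambda).$$

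The uniform bound follows from Lemma 5(c), applied at each point in the support of $h-h^0$. ∎

**Definition 3 (Limiting problem).** For $\theta\in[0,1)$, let $p(t)=\theta+(1-\theta)(1-t/\beta)_+$. For $b>0$ with $p(b)>0$, define $\omega(b)>0$ by

$$\omega(b)^2=\inf\left\{\frac{\int_0^bpf'^2}{\int_0^b(p'^2/p)f^2}\ :\ f\text{ Lipschitz},\ f(b)=0\right\}.$$

**Lemma 7.** *The infimum is attained, and $\omega$ is continuous. Put $G=1/\theta$. If $\beta<\beta^*$ and $\theta>0$, then $\omega(1)>1$ for $G<G_\infty(\beta)$ and $\omega(1)<1$ for $G>G_\infty(\beta)$. Also $\omega(1)>1$ if $\beta=\beta^*$ and $\theta>0$, or if $\beta>\beta^*$ and $\theta\ge0$.*

*Proof.* Substitute $y(t)=\int_0^t(1-\theta)/(\beta p)$, which equals $-\ln p(t)$ for $t\le\beta$. The quotient becomes

$$\frac{\int_0^{Y+Y'}f_y^2\,dy}{\int_0^Yf^2\,dy},\qquad Y=-\ln p(b),\qquad Y'=\frac{(1-\theta)(b-\beta)_+}{\beta\theta},$$

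where $Y'=0$ if $b\le\beta$, and $f$ vanishes at $Y+Y'$.

The minimizer of this Sturm–Liouville problem is $\cos(\omega y)$ on $[0,Y]$ and linear afterwards. Matching the pieces shows that $\omega$ is the unique root in $(0,\pi/(2Y)]$ of

$$\cot(\omega Y)=\omega Y'.$$

This root is continuous in $(Y,Y')$.

Now take $b=1$. If $\beta\ge1$, then $Y'=0$ and $\omega=\pi/(2Y)$. So $\omega-1$ has the sign of

$$p(1)-e^{-\pi/2}=\frac1{\beta^*}-\frac{1-\theta}\beta.$$

If $\beta<1$, then $Y=\ln G$ and $Y'=(G-1)(1-\beta)/\beta>0$. In this case $\omega<1$ when $Y\ge\pi/2$, and otherwise $\omega-1$ has the sign of $\cot Y-Y'$. These conditions give the stated thresholds. ∎

We can now prove stability up to the limiting threshold.

**Proposition 2.** *Take one table with $\tau=H^{\beta+o(1)}$. Suppose that either $G>1$ is fixed, or $\beta>1$ and $G=\exp(c_0\tau/H)$. Let $\theta=\lim1/G$. If $\omega(1)>1$, the design is stable for large $H$.*

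*Proof.* Choose $\varepsilon\in(0,1/4)$ with $p(1+4\varepsilon)>0$ and $\omega(b)>1$, where $b=1+2\varepsilon$. There is $\sigma>0$ such that every Lipschitz $f$, with no boundary condition, satisfies

$$\int_0^b\frac{p'^2}pf^2\le(1-\sigma)\int_0^bpf'^2+C\int_{1+\varepsilon}^bf^2.\tag{7}$$

To see this, let $\chi$ equal $1$ on $[0,1+\varepsilon]$ and fall linearly to $0$ at $b$. Apply Definition 3 to $\chi f$, and use $(\chi f)'^2\le(1+\delta)f'^2+(1+1/\delta)\chi'^2f^2$ with $1+\delta<\omega(b)^2$. The part of the left side of (7) that the cutoff removes is absorbed by the last term.

Fix $v\ne0$ and define

$$N=D(v)+\kappa\sum gv^2,\qquad A=\{t\le1+\varepsilon\},\qquad A^+=\{t\le1+3\varepsilon\}.$$

Outside $A$, Lemma 4(b) gives $W\le\kappa g$. By Lemma 2, it suffices to prove

$$\sum_AWv^2\le(1-\sigma+o(1))N.\tag{8}$$

*Step 1: replace $g$ by its limit.* Let $g^0=p\circ t$. Lemmas 5 and 6 give $\mathcal E(g^0)=O(\lambda)$, $\mathcal E(g-g^0)=o(\lambda)$, and $\max|g-g^0|=o(1)$. In particular, $g\ge c$ on $A^+$. Put $W^0(s)=\mathbb E(\nabla g^0)^2/g^0(s)$. By Cauchy–Schwarz,

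$$\sum_A|W-W^0|\le C\sqrt{\mathcal E(g-g^0)\,\mathcal E(g+g^0)}+o(1)\,\mathcal E(g^0)=o(\lambda).$$

For $s\in A$, the ball of radius $2\sqrt H$ around $s$ lies in $A^+$. The function $u(x)=(1-|x-s|/\sqrt H)_+v(x)$ therefore has $\mathcal E(u)\le CN$. Lemma 5(c) gives $v(s)^2\le CN/\lambda$, and so

$$\sum_AWv^2\le\sum_AW^0v^2+o(N).$$

*Step 2: pass to the random path.* By (6) and Jensen's inequality on each edge,

$$\sum_AW^0v^2\le\lambda\,\mathbf E\int_0^bp'(t)^2\sum_{s\in e(t)\cap A}\frac{v(s)^2}{g^0(s)}\,dt.$$

For each $s$ in the inner sum, $g^0(s)=(1+o(1))p(t)$ and $|v(s)-\hat v(t)|^2\le C\lambda\int_0^b\hat v'^2$. The latter implies $v(s)^2\le(1+\sqrt\lambda)\hat v(t)^2+C\sqrt\lambda\int_0^b\hat v'^2$. The inner sum has at most two terms, so (7) yields

$$\sum_AW^0v^2\le(1-\sigma+o(1))\,2\lambda\,\mathbf E\int_0^bp\,\hat v'^2+C\lambda\,\mathbf E\int_{1+\varepsilon}^b\hat v^2.$$

*Step 3: return to the grid.* Apply Lemma 5(a) with $c_e$ equal to the mean of $g$ at the ends of $e$ for edges in $A^+$, and zero otherwise. This gives

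$$2\lambda\,\mathbf E\int_0^bp\,\hat v'^2\le(1+o(1))D(v).$$

An edge whose interval meets $[1+\varepsilon,b]$ lies in $A^+$ and has $(\nabla t)^2\le CH^{-1-\varepsilon}$. Hence (6) gives

$$\lambda\,\mathbf E\int_{1+\varepsilon}^b\hat v^2\le CH^{-1-\varepsilon}\sum_{A^+}v^2=o(N).$$

The three steps together prove (8). ∎

For instability we use an explicit family of features. Note that $F_g$ is defined for every nonnegative $g$ and is linear in $g$.

**Proposition 3.** *Let $f,\zeta$ be smooth on $[0,\infty)$ and vanish beyond some $b<1$. Put $\xi=f'/2+\zeta$ and*

$$\phi(s,s')=f(t(s))+\xi(t(s))\,\big(t(s')-t(s)\big).\tag{9}$$

*Suppose that $0\le g\le1$ and $g(0)=1$. Suppose also that, for some Lipschitz function $p$, we have $g-p\circ t\to0$ uniformly on $\{t\ge\varepsilon\}$ for each $\varepsilon>0$. If $p(0)=1$, then*

$$\frac{F_g(\phi)}{2\lambda}\to\mathcal J(p):=\int_0^1\Big[p\Big(\frac{f'^2}4+\zeta^2\Big)+p'f\zeta\Big]dt.$$

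*If $p\equiv0$, the limit is $-f(0)\zeta(0)$.*

*Proof.* The feature is bounded and supported on $O(H^b)$ pairs. Replacing $\gamma$ by $1$ therefore changes $F_g(\phi)$ by $O(H^{b-1})=o(\lambda)$. Grouping pairs by their arrival state,

$$F_g(\phi)=\sum_{s'}g(s')\Phi(s')+o(\lambda),\qquad\Phi(s')=\frac14\sum_{s\sim s'}\phi(s,s')\big(\phi(s,s')-\bar\phi(s')\big).$$

Put $\delta=t(s)-t(s')$, and evaluate $f,\zeta,\xi$ and their derivatives at $t(s')$. Taylor's theorem gives

$$\phi(s,s')=f+(f'/2-\zeta)\delta-\zeta'\delta^2+O(|\delta|^3),\qquad\bar\phi(s')=f+\lambda\xi\,\mathbf 1\{s'=0\}.$$

For $s'\ne0$, the four values of $\delta$ sum to zero. With $V=(f'/2-\zeta)^2-f\zeta'$, we obtain

$$\Phi(s')=\big(V(t(s'))+O(\lambda)\big)\cdot\frac14\sum_{s\sim s'}\delta^2.$$

For $s'=0$, each $\delta$ equals $\lambda$, so $\Phi(0)=-2\lambda f(0)\zeta(0)+O(\lambda^2)$.

Now sum over the support of $\Phi$ using (6). The error terms total $O(\lambda^2)$, and the nonzero states with $t<\varepsilon$ contribute $O(\varepsilon\lambda)+o(\lambda)$. Since $\varepsilon$ is arbitrary,

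$$\frac{F_g(\phi)}{2\lambda}\to\int_0^1pV\,dt-f(0)\zeta(0).$$

This settles the case $p\equiv0$. When $p(0)=1$, integrating $-pf\zeta'$ by parts gives $\mathcal J(p)$. ∎

We prove Theorem 2 first, since it contains part (c) of Theorem 1.

**Proof of Theorem 2.** (a) Choose $B\in(\beta,\beta^*)$ and let $b_0=B/\beta^*<1$. On $[0,b_0]$, set

$$y=\ln\frac B{B-t},\qquad f=\cos y,\qquad\zeta=\frac{\cos y}{2(B-t)}.$$

Since $y(b_0)=\pi/2$, extending $f$ and $\zeta$ by zero gives Lipschitz functions. On $[0,b_0]$ they satisfy $f'^2/4+\zeta^2=1/(4(B-t)^2)$.

For $\alpha\in(0,\beta]$, put $p_\alpha=(1-t/\alpha)_+$ and $u=\min\{\alpha,b_0\}$. Then

$$\begin{aligned}\alpha\,\mathcal J(p_\alpha)&=\int_0^u\Big[\frac{\alpha-t}{4(B-t)^2}-\frac{\cos^2y}{2(B-t)}\Big]dt\\&=-\frac{\sin(2y(u))}8-\int_0^u\frac{B-\alpha}{4(B-t)^2}\,dt\ \le\ -\frac{(B-\beta)u}{4B^2}.\end{aligned}$$

We have $u/\alpha\ge1/\beta^*$ and $f(0)\zeta(0)=1/(2B)$. So all the numbers $\mathcal J(p_\alpha)$, and also $-f(0)\zeta(0)$, lie below one negative constant.

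Approximate $f$ and $\zeta$ uniformly, and $f'$ in $L^2$, by smooth functions vanishing beyond some $b<1$. Because $0\le p_\alpha\le1$ and $\int|p_\alpha'|\le1$, all these numbers remain at most $-c$ for some $c>0$. Let $\phi$ be the resulting feature (9).

We claim that, for large $H$, $F_{h_\tau}(\phi)\le-c\lambda$ for every $\tau\le H^\beta$. Otherwise, there is a violating sequence along which $\ln\tau/\ln H\to\alpha\in[0,\beta]$. If $\alpha>0$, Lemma 6 lets us apply Proposition 3 with $p=p_\alpha$. If $\alpha=0$, then $h_\tau$ eventually vanishes on each set $\{t\ge\varepsilon\}$, and the proposition applies with $p\equiv0$. In both cases $F_{h_\tau}(\phi)/\lambda$ has a limit of at most $-2c$, a contradiction.

Proposition 3 with $g\equiv1$ gives $F_1(\phi)\le C\lambda$. By (1) and linearity,

$$F_g(\phi)\le\big(C/G-c(1-1/G)\big)\lambda\le-c\lambda/2$$

once $G$ exceeds a constant $C_\beta$. Since $0\le g\le1$, replacing $\phi$ by $|\phi|$ plus a sufficiently small constant keeps $F_g(\phi)$ negative for all these designs simultaneously.

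(b) Suppose the claim fails. Then there is a sequence of designs with $H\to\infty$, $G\to\infty$ and $F_g\ge0$. View each $\nu$ as a probability measure on the compact set of lengths $\{1,2,\dots,\infty\}$, and pass to a weakly convergent subsequence with limit $\nu_\infty$. The weights then converge pointwise on $\mathbb Z^d$ to $\int h_\tau\,d\nu_\infty(\tau)$, which we now call $g$.

The harmonic mean extends continuously to nonnegative arguments. So Lemma 2 gives $\Psi(v)\ge0$ for every finitely supported $v$, where $\Psi$ is formed with this $g$ and with $\kappa=0$.

Let $v(s)=f(s/R)$, where $f$ is smooth, equals $1$ on the ball of radius $2$, and vanishes outside the ball of radius $3$. Put $u=(v-\Delta v)^2$ and $U=Pg-m\ge0$. Then

$$0\le\Psi(v)=-\sum Uu+\sum g\,(Pu-v^2).$$

We have $u=1$ for $|s|\le R$. Also $Pu-v^2$ is $O(R^{-2})$ and vanishes for $|s|>5R$. Therefore

$$\sum_{|s|\le R}U\le CR^{-2}\sum_{|s|\le5R}g.\tag{10}$$

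Each $h_\tau$ with finite $\tau$ has finite support and is at most $h_\infty$. Dominated convergence and Proposition 1(c) give

$$g(s)=\big(c_d\,\nu_\infty(\{\infty\})+o(1)\big)|s|^{2-d}\qquad\text{as }|s|\to\infty.$$

If $\nu_\infty(\{\infty\})=0$, the right side of (10) tends to zero, so $U\equiv0$. Equality of the arithmetic and harmonic means forces $g(s+e_1)=g(s-e_1)$ for every $s$, where $e_1$ is the first unit vector. This is impossible, since $g(0)=1$ and $g\to0$.

If $\nu_\infty(\{\infty\})>0$, the right side of (10) is bounded, so $\sum U<\infty$. For a large integer $R$, consider the box given by $R\le s_1\le3R$ and $|s_i|\le R/\sqrt d$ for $i\ge2$. On and next to this box, $g$ is of order $R^{2-d}$. Hence

$$U(s)=m(s)\,\mathbb E\frac{(g(s')-Pg(s))^2}{g(s')\,Pg(s)}\ge cR^{d-2}\big(g(s+e_1)-g(s-e_1)\big)^2.$$

The box has at least $cR^{d-1}$ rows in direction $e_1$, and along each row $g$ falls by at least $cR^{2-d}$. By Cauchy–Schwarz, each row contributes at least $cR^{1-d}$ to $\sum U$, so the box contributes at least a positive constant. The boxes with $R=4^j$ are disjoint, which contradicts $\sum U<\infty$. ∎

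**Proof of Theorem 1.** Part (c) follows from Theorem 2(b).

*Upper bound on $\ln G_c$ for $d\le2$ and $\beta>1$.* Let $\Lambda=\ln G=K\tau/H$ for a constant $K$, and put $R=\lceil\sqrt{2\tau\Lambda}\rceil$. For large $H$, we have $R\le\tau$ and $\Lambda\gg\ln\tau$. Lemma 4(a) gives

$$g\le2e^{-\Lambda}\ \text{ for }|s|_1\ge R,\qquad g\ge\tau^{-2}e^{-\Lambda/4}\ge2e^{-\Lambda/2}\ \text{ for }|s|_1\le R/8.$$

So $\ln g$ falls by at least $\Lambda/2$ along each of at least $cR^{d-1}$ parallel segments of length $R$ in $[-R,R]^d$. If the design were stable, Cauchy–Schwarz and Lemma 3 would give

$$\Lambda^2\le C(R^2/H+1)\le C(4\Lambda^2/K+1)$$

with $C$ absolute. This is false for $K>8C$ and large $H$. Hence $\ln G_c=O(\tau/H)$.

*Part (a), $\beta<1$.* Fix $G>1$. By Lemma 4(a), $h_\tau(\lceil2\sqrt\tau\rceil)\le e^{-2}$. Thus $\ln g$ falls by a positive constant over $\lceil2\sqrt\tau\rceil$ edges, and these edges contribute at least $c/\sqrt\tau$ to $\sum_e(\nabla\ln g)^2$. Lemma 3 with $R=\lceil\sqrt H\rceil$ allows only $C/\sqrt H$. The design is therefore eventually not stable, and $G_c\to1$.

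*Part (a), $\beta>1$.* Take $G=\exp(c_0\tau/H)$. For $s\ge0$, the reflection principle gives

$$0\le h_\tau(s)-h_\tau(s+1)=\Pr\nolimits_0\big(S_{\tau-1}\in\{s,s+1\}\big)\le C/\sqrt\tau.$$

For $|s|\le\sqrt H\ln^2H$ and large $H$, it follows that $g(s)\ge1/2$ and that the hypothesis of (5) holds. Lemma 4(b) covers the remaining states, so $W\le\kappa g$ everywhere. By (4), the design is stable, and $\ln G_c\ge c_0\tau/H$.

*Part (b).* By Lemma 7 and Proposition 2, each of the following gains is eventually stable:

- every fixed $G\in(1,G_\infty(\beta))$, if $\beta<\beta^*$;
- every fixed $G>1$, if $\beta=\beta^*$;
- $G=\exp(c_0\tau/H)$, if $\beta>\beta^*$.

It remains to treat a fixed $G>G_\infty(\beta)$ with $\beta<\beta^*$. Lemma 7 gives $\omega(1)<1$. Let $f$ attain the infimum in Definition 3 with $b=1$, and put $\zeta=-p'f/(2p)$. Then

$$\mathcal J(p)=\frac14\int_0^1\Big(pf'^2-\frac{p'^2}pf^2\Big)dt<0.$$

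The functional $\mathcal J(p)$ is continuous when $f$, $f'$ and $\zeta$ vary in $L^2$. Since $f(1)=0$, we can replace $f$ and $\zeta$ by smooth functions that vanish beyond some $b<1$, while keeping $\mathcal J(p)<0$. Lemma 6 and Proposition 3 then show that the design is unstable for large $H$. ∎

**Proof of Corollary 1.** Stationarity and a union bound give $L^{-2}\le Z_1\le\tau L^{-2}$. By (1), $G\to\infty$ and $\ln G=O(\ln H)$. The result follows from Theorem 1(b) and Lemma 1(c). ∎

**Remark 1.** The contraction argument for emphatic weighting (Hallak et al., 2016) shows that the obstruction comes from storing the steps *before* the event. Suppose instead that the table keeps a transition with probability $\gamma^j$, where $j\ge0$ counts the steps from the most recent visit to $0$ until the departure state.

By reversibility, $(s,s')$ then has weight $g(s)=1/G+(1-1/G)u(s)$, where $u(s)$ is the expectation of $\gamma^T$ for a walk started at $s$. Conditioning on the first step gives $\gamma Pg\le g$. In the norm with these weights,

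$$\|M\phi\|^2=\sum(Pg)\,\bar\phi^2\le\gamma^{-1}\sum g\,\bar\phi^2\le\gamma^{-1}\|\phi\|^2.$$

Hence $\gamma M$ is a $\sqrt\gamma$-contraction, for every gain and in every dimension.
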